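# When Does $L^2=1$ on Every Time Scale Imply a Correct Survival Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the converse of a basic property of the prediction measure $\lambda^2$ of Li and Wang, whose sample version is $L^2$. A correct survival model has $\lambda^2=1$ for every increasing transformation of the event time. We show that the converse is decided by the distribution of the risk index. For the Cox model it holds when the index takes finitely many values and fails whenever the index has a density. In the latter case the event time can be nearly a function of the index, while the fitted model and both prediction measures on all scales are those of a correct model. For the log-normal model the converse holds for every bounded index and fails for a normal one. Among unimodal densities, the boundary is a doubly exponential tail. With limited follow-up, the converse for the Cox model holds only for two risk groups. Finally, replacing the linear correction in $\lambda^2$ by a quadratic one restores the converse in all these cases.

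## 1 Introduction

In this paper we determine what the prediction accuracy measures of Li and Wang (2019) reveal about the correctness of a survival model. Let $Y>0$ be an event time, $X$ a vector of $d$ covariates and $m(X)$ a prediction of $Y$. Write $m^{(c)}(X)$ for the least squares projection of $Y$ on $1$ and $m(X)$. The two measures are

$$
\rho^2=\frac{\operatorname{var}\{m^{(c)}(X)\}}{\operatorname{var}(Y)},\qquad
\lambda^2=\frac{E\{Y-m^{(c)}(X)\}^2}{E\{Y-m(X)\}^2}, \tag{1}
$$

with sample versions $R^2$ and $L^2$. Li and Wang observe that if $m(X)$ is the mean under a working model, then $\lambda^2<1$ proves the model wrong. They use this to separate a Cox model from a log-normal model with the same $\rho^2$.

The equality $\lambda^2=1$ consists of only two moment conditions, so it cannot prove a model right. However, a survival model also predicts $\log Y$, $\sqrt Y$ and every other transformation $g(Y)$. The Cox fit does not even depend on which of these is called time, whereas (1) does. It is therefore natural to ask: *if $\lambda^2=1$ on every time scale, must the model be correct?*

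The condition $\lambda^2=1$ is the requirement of intercept zero and slope one that goes back to Cox (1958) and Mincer and Zarnowitz (1969). Van Calster et al. (2016) call such a requirement weak calibration. Relations among stronger notions are given by Gneiting and Resin (2023) and Resin, Yang and Gneiting (2026). Their conditional notions test a residual against all functions of a prediction, and the omnibus checks of Lin, Wei and Ying (1993) and Stute and Zhu (2002) are of a similar kind. Gopalan et al. (2022) test against low-degree polynomials in a whole vector of predicted probabilities. The closest result in spirit is that of Mühlemann and Ziegel (2025), who fix the outcome and show that optimality under all consistent losses implies calibration. Here the loss is fixed, the scale of the outcome varies, and each residual is tested only against a constant and its own prediction. To our knowledge this question has not been studied.

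The first goal of this paper is to answer it for the two models considered by Li and Wang. Table 1 summarizes the answer. Our counterexamples leave the fitted parameters unchanged, apart from the cases with few risk groups noted in Theorem 3.1.

**Table 1.** Does $\lambda^2=1$ on every scale imply that the distribution of $Y$ given the linear predictor is correct?

| Linear predictor | Cox, limited follow-up | Cox | Log-normal |
|---|---|---|---|
| Two values | yes | yes | yes |
| Finitely many values, at least three | no | yes | yes |
| Bounded, with a density | no | no | yes |
| Normal | no | no | no |

The second goal is to repair the measure. We show that one additional regressor, the squared prediction, turns every entry of Table 1 into "yes".

Section 2 treats the two models on the whole time axis, and Section 3 treats limited follow-up. Section 4 introduces the quadratic correction. Examples are given in Section 5 and closing remarks in Section 6. All proofs are in the Appendix.

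## 2 Prediction Summary Measures on All Time Scales

Fix the distribution of $X$, with $E|X|<\infty$, and a working conditional distribution $F_\theta(y|x)$ of one of two forms.

* **Cox model.** $F_\theta(y|x)=1-\exp\{-H(y)e^{\beta^Tx}\}$, where $H$ is an increasing bijection of $[0,\infty)$. The *index* is $Z=e^{\beta^TX}$, and we put $S=H(Y)$.
* **Log-normal model.** $F_\theta(y|x)=\Phi\{(\log y-\alpha-\beta^Tx)/\sigma\}$. The *index* is $M=(\alpha+\beta^TX)/\sigma$, and we put $\varepsilon=\sigma^{-1}\log Y-M$.

The distribution $\pi$ of the index is called the *design* and is assumed nondegenerate. Nothing is assumed about the true distribution of $Y$ given $X$.

A *scale* is a bounded, continuous, strictly increasing function $g$ on $(0,\infty)$. Let $m_g=\int g(y)\,dF_\theta(y|X)$. Let $\rho_g^2$ and $\lambda_g^2$ be the measures (1) for predicting $g(Y)$ by $m_g$, with $0/0=1$. By the normal equations, $\lambda_g^2=1$ if and only if

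$$
E[\{g(Y)-m_g\}\,m_g^k]=0,\qquad k=0,1. \tag{2}
$$

**Definition 2.1.** A distribution of $(Y,X)$ *passes* if $\lambda_g^2=1$ for every scale $g$. It is *calibrated* if the conditional distribution of $Y$ given the index is $F_\theta(\cdot|X)$. The design *certifies* the model if every distribution that passes is calibrated.

The measures depend only on the joint distribution of $Y$ and the index, so calibration is the most they could establish. With a single covariate it is the same as correct specification.

A counterexample is more convincing if $\theta$ is the value that would be estimated from it. Let $C>0$ be a censoring time independent of $(Y,X)$, possibly infinite. Put $T=\min(Y,C)$ and $\delta=I(Y\le C)$. We say that $\theta$ is *fitted* if it solves the population estimating equations. For the log-normal model this means that the censored-data score has mean zero. For the Cox model it means that

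$$
E\{\delta I(T\le t)\}=E\{ZH(T\wedge t)\}\ \text{ for all } t,\qquad E[X\{\delta-ZH(T)\}]=0. \tag{3}
$$

These equations describe the limits of the Breslow and partial likelihood estimators (see Struthers and Kalbfleisch, 1986).

**Lemma 2.1.** Let $Y'$ and $Y''$ be drawn from $F_\theta(\cdot|X)$, with $Y,Y',Y''$ conditionally independent given $X$. Write $\mathcal L$ for the law of a random vector.

(a) (Symmetrization) A distribution passes if and only if

$$
\mathcal L(Y,Y')+\mathcal L(Y',Y)=2\mathcal L(Y',Y''). \tag{4}
$$

(b) (Unchanged Measures) If it passes, then $Y$ has the marginal distribution implied by the model. Moreover, for every Borel function $g$ with $0<\operatorname{var}g(Y')<\infty$, we have $\lambda_g^2=1$ and $\rho_g^2$ has its model value.

**Remark 2.1.** Calibration gives $\mathcal L(Y,Y')=\mathcal L(Y',Y'')$, while (4) gives this equality only for the unordered pairs. The measure is thus blind to antisymmetric perturbations. The issue is whether such a perturbation can arise from a *nonnegative* conditional density.

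### 2.1 The Cox Model

**Theorem 2.1.**

(a) (Certification) If the support of $\pi$ contains no infinite strictly decreasing sequence, then the design certifies the Cox model. This includes every design with finitely many values.

(b) (Failure) Suppose that for some $z_0\ge0$, $0<r<\kappa<1$ and $B>0$,

$$
\pi(I_j)\ge e^{-Bj^2}\ \text{ for all large } j,\qquad I_j=[z_0+\kappa r^j,\ z_0+r^j]. \tag{5}
$$

This holds whenever $\pi$ has a nonzero absolutely continuous part. Then, for any censoring distribution, there is a distribution that passes, has $\theta$ fitted, and is not calibrated.

(c) (Size of the Failure) If $\pi$ has a density, then for every $\eta>0$ the distribution in (b) can be chosen so that

$$
P\{|H(Y)-s_0(Z)|\le\eta\}\ge1-\eta
$$

for some function $s_0$. Consequently, for any given continuous increasing $g$ with $0<\operatorname{var}g(Y')<\infty$, the nonparametric coefficient of determination $\rho^2_{NP}=\operatorname{var}[E\{g(Y)|X\}]/\operatorname{var}g(Y)$ can be made arbitrarily close to 1.

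**Remark 2.2.** In (a), the group of lowest risk dominates the right tail, and nonnegativity forces its survival function to be correct. One then moves to the next group. Under (5) the groups descend indefinitely, and a negative tail created in one group can be repaired by a group of still lower risk.

### 2.2 The Log-Normal Model

Let $p$ be the density of the absolutely continuous part of $\pi$. Put $\ell(m)=\log^+\{1/p(m)\}\in[0,\infty]$.

**Theorem 2.2.**

(a) (Certification) The design certifies the log-normal model if

$$
\int_{-\infty}^{\infty}\ell(m)^{1/4}e^{-k|m|}\,dm=\infty\quad\text{for every }k>0. \tag{6}
$$

This includes every design for which $p$ vanishes on a set of positive Lebesgue measure, and hence every discrete design and every design bounded on one side.

(b) (Failure) Suppose that for some $B>0$,

$$
p(m)\ge\exp(-Be^{B|m|})\quad\text{for almost every }m. \tag{7}
$$

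Then, for any censoring distribution, there is a distribution that passes, has $\theta$ fitted, and is not calibrated.

(c) (Exact Threshold) A design with a unimodal density certifies the model if and only if (7) fails for every $B$.

**Remark 2.3.** With $\log Y$ as the response, this is a theorem about the normal linear model. For bounded covariates, intercept zero and slope one on every scale force $\varepsilon$ to be standard normal and independent of the linear predictor. For normal covariates they do not.

## 3 Right Censored Data with Limited Follow-Up

If follow-up ends at $\tau<\infty$, only functions of $Y\wedge\tau$ can be assessed. We say that a distribution *passes up to $\tau$* if (2) holds with $g(y\wedge\tau)$ in place of $g(y)$ for every scale $g$. It is *calibrated up to $\tau$* if its conditional distribution function given the index equals $F_\theta(y|X)$ for $y<\tau$.

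**Theorem 3.1.** Consider the Cox model.

(a) Passing up to $\tau$ implies calibration up to $\tau$ if and only if the support of $\pi$ has exactly two points.

(b) If the support has at least $k\ge3$ points and $\binom{k-2}{2}>d$, then the counterexample can be chosen with $\theta$ fitted, for any given distribution of $C\le\tau$. Five points suffice for a single covariate.

Thus, beyond two groups, the certification in Theorem 2.1(a) depends on arbitrarily late times.

## 4 A Quadratic Correction

**Definition 4.1.** Let $m_g^{(2)}$ be the least squares projection of $g(Y)$ on $1$, $m_g$ and $m_g^2$. Define

$$
\lambda_{g,2}^2=\frac{E\{g(Y)-m_g^{(2)}\}^2}{E\{g(Y)-m_g\}^2}.
$$

The projection space contains both the constants and $m_g$. Hence the variance and prediction error decompositions of Li and Wang remain valid. The extra regressor is that of Ramsey's (1969) specification test. The new fact is that, when all scales are used, no higher power is needed.

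**Theorem 4.1.** For both models and every design, $\lambda^2_{g,2}=1$ for all scales $g$ if and only if the distribution is calibrated. For the Cox model, the corresponding statement up to any $\tau<\infty$ also holds.

## 5 Examples

**Example 1.** (Uniform Covariate) The second simulation of Li and Wang (arXiv version) uses a Weibull regression with $X\sim U(0,1)$. The Cox model is correct there, and they report $(\rho^2,\lambda^2)=(0.704,1)$. By Theorem 2.1(c), another distribution has the same two marginals, the same Cox fit and the same pair of measures on every scale, but has $\rho_{NP}^2>0.99$. With the same covariate, a log-normal model that passes must be correct.

**Example 2.** (Count Covariate) Let $X$ be Poisson and $Z=e^{\beta X}$. If $\beta>0$, the design certifies the Cox model by Theorem 2.1(a). If $\beta<0$, then (5) holds with $z_0=0$ and $r=e^\beta$, so it does not. The answer depends on whether the exposure is harmful or protective.

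**Example 3.** (Normal Covariate) In the log-normal model let $M=X\sim N(0,1)$, and let $\varphi$ be the standard normal density. Give $\varepsilon$ the conditional density

$$
f(x|m)=\varphi(x)\big[1+0.7\{\sin(2x-m)-e^{-3/2}\sin(x-m)-e^{-2}\sin x\}\big].
$$

This is construction (A.10) below with $\omega=\varphi$ and $\xi=1$, so the distribution passes. Direct integration gives $E\varepsilon=E(\varepsilon M)=0$ and $E\varepsilon^2=1$. Hence $\theta$ is the maximum likelihood limit without censoring. Yet

$$
E(\varepsilon|M)=0.7e^{-2}(\cos M-e^{-1/2}),
$$

and $f(0|m)/\varphi(0)$ ranges from about $0.46$ to about $1.54$.

## 6 Discussion

We have shown that $\lambda^2$, used on all time scales, checks the symmetric part of the joint distribution of an observed and a simulated event time. Whether this part determines the rest depends on the design. For a Cox model whose index has a density, the pair $(\rho^2,\lambda^2)$ can miss an almost deterministic relation. The quadratic correction removes the ambiguity. Its sample version requires one more column in the weighted regression that defines $L^2$.

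Our results concern exact equalities between population quantities, and they give no rates for tests. The distributions in Theorem 2.1(c) vary rapidly with the index, although Example 3 shows that smooth failures also occur. The classification leaves out purely singular Cox designs that meet neither hypothesis of Theorem 2.1. It also leaves out log-normal designs that are not unimodal and satisfy neither (6) nor (7). We have not treated the log-normal model with limited follow-up.

## Appendix: Proofs

The letters $c$ and $A$ denote positive constants that may change from line to line.

**PROOF OF LEMMA 2.1.** Define the symmetric bilinear form

$$
Q(g,h)=Eg(Y)h(Y')+Eh(Y)g(Y')-2Eg(Y')h(Y'').
$$

Then $Q(g,g)=2E[\{g(Y)-m_g\}m_g]$. Scales are closed under addition, so passing gives $Q(g,h)=0$ for all scales $g,h$. Each indicator $I(y>s)$, $s\ge0$, is a bounded pointwise limit of scales. Hence the two sides of (4) agree on all upper quadrants, and are equal.

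Conversely, taking marginals in (4) gives $\mathcal L(Y)=\mathcal L(Y')$. Integrating $g(y)g(y')$ gives $Q(g,g)=0$ for every square integrable $g$. These are the equations (2). They give $m_g^{(c)}=m_g$, and so $\rho_g^2=\operatorname{var}(m_g)/\operatorname{var}g(Y')$. $\square$

**PROOF OF THEOREM 2.1(a).** Put $D(s|z)=P(S>s|Z=z)-e^{-zs}$, so that $D(0|z)=0$. By (4),

$$
E\{D(s|Z)e^{-Zt}\}+E\{D(t|Z)e^{-Zs}\}=0,\qquad s,t\ge0. \tag{A.1}
$$

The support is well ordered, hence countable. Write $\pi_z$ for the mass at $z$. If the distribution is not calibrated, there is a least atom $z_*$ with $D(\cdot|z_*)\not\equiv0$. Smaller atoms contribute nothing to (A.1).

Put $b_z(t)=\pi_ze^{z_*t}P(S>t|Z=z)\ge0$. Multiplying (A.1) by $e^{z_*t}$ and using dominated convergence as $t\to\infty$, we get

$$
\sum_{z\ge z_*}b_z(t)e^{-zs}
=\sum_{z\ge z_*}\pi_ze^{-(z-z_*)t}\{e^{-zs}-D(s|z)\}
\longrightarrow\pi_{z_*}\{e^{-z_*s}-D(s|z_*)\}.
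$$

At $s=0$ this says $\sum_{z\ge z_*} b_z(t)\to\pi_{z_*}$. The limit for general $s$ is therefore at most $\pi_{z_*}e^{-z_*s}$, so $D(\cdot|z_*)\ge0$. But then $b_{z_*}(t)\ge\pi_{z_*}$ for all $t$. The limit is therefore at least $\pi_{z_*}e^{-z_*s}$, so $D(\cdot|z_*)\le0$. This is a contradiction. $\square$

For the Cox counterexamples, put $f_0(s|z)=ze^{-zs}$ and define

$$
\hat u(s)=\int u(z)f_0(s|z)\,\pi(dz),\qquad (u\wedge v)(s|z)=u(z)\hat v(s)-v(z)\hat u(s).
$$

Let $\mathcal U$ be the space of bounded Borel functions with compact support in $(0,\infty)$ that satisfy $\int u\,d\pi=\int zu\,d\pi=0$. With $G(s)=P\{H(C)\ge s\}$, define the linear map

$$
U(R)=E\int_0^\infty X\Big\{G(s)-Z\int_0^sG\Big\}R(s|Z)\,ds\ \in\mathbb R^d.
$$

**Lemma A.1.** Let $R=\sum_ju_j\wedge v_j$ with $u_j,v_j\in\mathcal U$, and suppose that

$$
\sum_jE\int_0^\infty(1+|X|)(1+Zs)\,|(u_j\wedge v_j)(s|Z)|\,ds<\infty. \tag{A.2}
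$$

If $f_0+R\ge0$, then $f_0+R$ is a conditional density of $S$ given $X$ that passes. If also $U(R)=0$, then $\theta$ is fitted.

**PROOF.** Since $\int\hat u\,ds=\int u\,d\pi=0$, we have $\int R\,ds=0$. The joint density of $(S,H(Y'))$ exceeds its model value by

$$
\sum_j\{\hat u_j(t)\hat v_j(s)-\hat v_j(t)\hat u_j(s)\}.
$$

This is antisymmetric in $(s,t)$, which proves (4).

Both equations in (3) hold under $f_0$. After averaging over $C$, the first is the expectation of a function of the form $a(S)-Zb(S)$. Each $u_j\wedge v_j$ is orthogonal to $1$ and $z$ for fixed $s$, so this expectation is unchanged. The left side of the second equation changes by $U(R)$. $\square$

**PROOF OF THEOREM 2.1(b).** If the density of the absolutely continuous part of $\pi$ is positive at a Lebesgue point $z_0$, then $\pi(I_j)\ge cr^j$ for large $j$. So (5) holds in that case.

Now assume (5). We repeatedly use the following inequality. For $x_1<x_2<x_3$, $\zeta>0$ and $t\ge0$,

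$$
e^{-x_2t}\le\zeta e^{-x_1t}+\zeta^{-q}e^{-x_3t},\qquad q=\frac{x_3-x_2}{x_2-x_1}. \tag{A.3}
$$

Indeed, if the first term is smaller than the left side, then $e^{(x_3-x_2)t}<\zeta^{-q}$.

*Step 1: the perturbation.* Let $\mathcal V\subset\mathbb R^d$ be the span of the vectors $U(u\wedge v)$, where $u,v\in\mathcal U$ are supported in $(z_0,\infty)$. Finitely many pairs span $\mathcal V$. Choose an interval $K=[z_-,z_+]\subset(z_0,\infty)$ of positive mass that contains their supports. Any larger compact interval in $(z_0,\infty)$ would also do. Choose $j_0\ge1$ so that $I_{j_0}$ lies below $K$ and (5) holds for $j\ge j_0$.

Let $E_1,E_2,E_3$ be disjoint compact intervals of positive mass, listed in decreasing order, with $\pi$-means $\bar z_1,\bar z_2,\bar z_3$. Put

$$
w(E_1,E_2,E_3)=\frac{1_{E_1}}{\pi(E_1)}-(1+\gamma)\frac{1_{E_2}}{\pi(E_2)}+\gamma\frac{1_{E_3}}{\pi(E_3)},\qquad
\gamma=\frac{\bar z_1-\bar z_2}{\bar z_2-\bar z_3}.
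$$

This function belongs to $\mathcal U$. For $j=j_0,j_0+5,j_0+10,\dots$ define

$$
u_j=w(I_{j-5},I_j,I_{j+1}),\qquad v_j=w(I_{j+2},I_{j+3},I_{j+4}),\qquad a_j=e^{-(B+1)j^2},
$$

where $K$ replaces $I_{j_0-5}$. Let $R_0=\sum_ja_j\,u_j\wedge v_j$.

Constants below do not depend on $j$, $s$ or $z$. All the numbers $\gamma$ lie between two positive constants. So do the ratios of any two points in the supports of $u_j$ and $v_j$. The $j$th term of (A.2) is thus at most $Aa_je^{B(j+4)^2}$, which is summable.

It follows that $U(R_0)\in\mathcal V$. Hence there is a finite sum $R_1$ of terms $u\wedge v$, with $u,v\in\mathcal U$ supported in $K$, such that $U(R_0+R_1)=0$.

*Step 2: a lower bound off $K$.* Fix $j$, and put $t=r^js$ and $N=(z_0+r^j)e^{-z_0s}$. For $z\in I_{j+l}$ with $-5\le l\le9$,

$$
cNe^{-r^lt}\le f_0(s|z)\le ANe^{-\kappa r^lt}.
$$

The only negative part of $v_j$ is on $I_{j+3}$. Therefore

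$$
|\hat v_j|\le ANe^{-\kappa r^4t},\qquad
\hat v_j\ge N(ce^{-r^4t}-Ae^{-\kappa r^3t})\ge N(ce^{-r^4t}-Ae^{-r^{-5}t}). \tag{A.4}
$$

The last step uses (A.3) with $r^4<\kappa r^3<r^{-5}$ and a small fixed $\zeta$. There are three cases.

(i) Let $z\in I_{j+2}\cup I_{j+3}\cup I_{j+4}$. Then $R_0=-a_jv_j(z)\hat u_j(s)$. The support of $u_j$ lies above $z$ and within a bounded factor of it, so $|\hat u_j(s)|\le Af_0(s|z)$. Hence $|R_0|\le Aa_je^{B(j+4)^2}f_0\le Af_0$.

(ii) Let $z\in I_{j+1}$. Then $R_0=a_j\gamma\hat v_j/\pi(I_{j+1})$, and (A.4) gives $R_0\ge-Aa_je^{B(j+1)^2}f_0\ge-Af_0$.

(iii) Let $z\in I_j$. Applying (A.4) at both $j$ and $j+5$,

$$
\pi(I_j)R_0=a_{j+5}\hat v_{j+5}-(1+\gamma)a_j\hat v_j
\ge N\big(ca_{j+5}e^{-r^9t}-Aa_je^{-\kappa r^4t}-Aa_je^{-t}\big).
$$

Use (A.3) with $r^9<\kappa r^4<1$ and $\zeta$ a small multiple of $a_{j+5}/a_j$. The first term then absorbs the $\zeta$-part of the second. Since $\zeta^{-q}\le e^{Aj}$ and $Ne^{-t}\le Af_0$, we obtain $R_0\ge-Ae^{-j^2+Aj}f_0\ge-Af_0$.

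Outside $K$ and these intervals, $R_0=0$.

*Step 3: a lower bound on $K$.* Put $z_1=z_0+r^{j_0+4}$ and $z_2=z_0+\kappa r^{j_0+3}$, so that $z_1<z_2<z_-$. On $K$ we have $R_0=a_{j_0}\hat v_{j_0}/\pi(K)$ and $|R_1|\le Ae^{-z_-s}$. By (A.4) and (A.3),

$$
R_0+R_1\ge ce^{-z_1s}-Ae^{-z_2s}\ge ce^{-z_1s}-Ae^{-z_+s}\ge ce^{-z_1s}-Af_0.
$$

Given $\eta\in(0,1)$, choose $h>0$ small and put $f_1=f_0+h(R_0+R_1)$. Steps 2 and 3 show that, for some $c_*>0$,

$$
f_1(s|z)\ge(1-\eta)f_0(s|z)+c_*1_K(z)e^{-z_1s}. \tag{A.5}
$$

By Lemma A.1, $f_1$ passes and $\theta$ is fitted. It is not calibrated, since on $K$ its tail is heavier than that of $f_0$. $\square$

**PROOF OF THEOREM 2.1(c).** It suffices to treat small $\eta$. Choose the Lebesgue point $z_0$ so that $\pi((0,z_0])<\eta$, and take $K$ with $\pi(K)>1-\eta$. Split $K$ into $K_-=[z_-,z_*]$ and $K_+=(z_*,z_+]$, with $\pi(K_-)>1-\eta$ and $\pi(K_+)>0$. Let $f_1$ satisfy (A.5).

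*Step 1: concentrated densities.* There are continuous densities $q_1,\dots,q_n$, each supported in a compact subinterval of $(0,\infty)$ of length at most $\eta$, and continuous weights $\omega_k(z)>0$, such that for $z\in K_-$,

$$
\sum_k\omega_k(z)q_k(s)\le(1-2\eta)f_0(s|z),\qquad \omega(z):=\sum_k\omega_k(z)\ge1-3\eta. \tag{A.6}
$$

To see this, take a continuous density $q$ with compact support in $(0,1)$ and $\max q$ close to 1. Put $q_k(s)=b^{-1}q(s/b-k+1)$ and $\omega_k(z)=(1-2\eta)b\,f_0(kb|z)/\max q$. Then take $b$ small and $nb$ large.

*Step 2: approximation.* There are $u_k\in\mathcal U$, vanishing off $K_+$, with

$$
|\hat u_k(s)-q_k(s)+q_1(s)|\le\tfrac12\eta z_-e^{-z_*s}\qquad\text{for all }s\ge0. \tag{A.7}
$$

Indeed, for $u\in\mathcal U$ vanishing off $K_+$, the functions $e^{z_*s}\hat u(s)$ form a subspace of $C_0[0,\infty)$. Suppose that a finite signed measure $\mu$ annihilates this subspace. Then $z\int e^{-(z-z_*)s}\mu(ds)$ is affine in $z$ for $\pi$-almost every $z\in K_+$. By analyticity it is affine for all $z>z_*$.

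Uniqueness of Laplace transforms shows that $e^{z_*s}\mu(ds)$ is a linear combination of Lebesgue measure and a point mass at 0. Both annihilate $q_k-q_1$. The Hahn–Banach theorem gives (A.7).

*Step 3: a partition.* We use the following theorem of Dvoretzky, Wald and Wolfowitz (1951). Given finitely many finite nonatomic signed measures $\mu_i$ and measurable functions $p_1,\dots,p_n\ge0$ with sum 1, there is a measurable partition $B_1,\dots,B_n$ with $\mu_i(B_k)=\int p_k\,d\mu_i$ for all $i,k$.

Apply it on $K_-$ with $p_k=\omega_k/\omega$, and put $v_k=1_{K_-}(\omega1_{B_k}-\omega_k)$. The partition can be chosen to make every $v_k$ orthogonal to any given finite list of $\pi$-integrable functions. Note that $\sum v_k=0$, $|v_k|\le1$ and $\sum|v_k|\le2$. We put three kinds of functions in the list.

1. The functions $1$ and $z$. This gives $v_k\in\mathcal U$.
2. The coordinates of the integrable functions $\Xi_k$ for which $U(v\wedge u_k)=\int v\,\Xi_k\,d\pi$, for bounded $v$ vanishing off $K_-$. These exist by Fubini's theorem. This gives $U(v_k\wedge u_k)=0$.
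3. A finite $\eta'$-net, in the supremum norm on $K_-$, of the totally bounded family $\{ze^{-(z-z_1)s}:s\ge0\}$. This gives $|\hat v_k(s)|\le\eta'e^{-z_1s}$.

Choose $\eta'$ so that $\eta'\sum_k\sup|u_k|\le c_*$, and let $f=f_1+\sum_kv_k\wedge u_k$.

On $K_+$ we have $f=f_1-\sum u_k\hat v_k\ge0$ by (A.5). Off $K$ we have $f=f_1$. For $z\in B_l$, (A.5)–(A.7) give

$$
f\ge(1-2\eta)f_0+\sum_kv_k(z)q_k\ge\omega(z)\,q_l.
$$

By Lemma A.1, $f$ passes and $\theta$ is fitted. Let $s_0(z)$ be a point of the support of $q_l$ for $z\in B_l$. Then $P\{|S-s_0(Z)|\le\eta\}\ge1-4\eta$, and renaming $\eta$ gives the stated bound. Under calibration this probability is at most $E\min(1,2\eta Z)$, so $f$ is not calibrated when $\eta$ is small.

Finally, the law of $S$ does not depend on $\eta$, by Lemma 2.1(b). In $L^2$ of this law, $g\circ H^{-1}$ is the limit of its truncations, which are bounded and uniformly continuous. Hence $E\operatorname{var}\{g(Y)|X\}\to0$ as $\eta\to0$, while $\operatorname{var}g(Y)$ stays fixed. $\square$

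For the log-normal model, write $\tilde\nu(u)=\int e^{ium}\nu(dm)$ and define

$$
\chi(u,s)=e^{s^2/2}Ee^{iuM+is\varepsilon}-Ee^{iuM}.
$$

Calibration is equivalent to $\chi\equiv0$. Taking characteristic functions in (4), on the scale $\sigma^{-1}\log y$, shows that passing is equivalent to

$$
\chi(s+t,s)+\chi(s+t,t)=0,\qquad s,t\in\mathbb R. \tag{A.8}
$$

The next lemma is a variant of classical results on the logarithmic integral (see Koosis, 1988). We include a proof.

**Lemma A.2.** Let $\nu\ne0$ be a finite complex measure with $|\tilde\nu(u)|\le Ae^{-au}$ for $u\ge0$, where $a>0$. Let $q$ be the density of its absolutely continuous part. Then $\int\log^+(1/|q|)\,e^{-k|m|}dm<\infty$ for some $k>0$.

**PROOF.** Put $b=a/2$ and

$$
F_h(z)=\frac1{2\pi}\int\tilde\nu(u)e^{-hu^2/2-iuz}du,\qquad h>0.
$$

Each $F_h$ is entire and bounded on $0\le\operatorname{Im}z\le b$. On $\operatorname{Im}z=b$ the bound is uniform in $h$. On the real line, $F_h$ is a Gaussian smoothing of $\nu$. So $\int|F_h|\le\|\nu\|$, and $F_h\to q$ almost everywhere as $h\to0$.

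On $\operatorname{Im}z=b/2$, $F_h$ converges to the Fourier transform of a nonzero integrable function. The limit is therefore nonzero at some point $m_0+ib/2$. The Poisson inequality for a strip (Grafakos, 2014, Section 1.3) states that

$$
\log|F_h(m_0+ib/2)|\le\int\frac{\log|F_h(m)|+\log|F_h(m+ib)|}{2b\cosh\{\pi(m-m_0)/b\}}\,dm.
$$

Since $\log^+|F_h|\le|F_h|$, the integral of $\log^+(1/|F_h(m)|)$ against this kernel stays bounded as $h\to0$. Fatou's lemma gives the result with $k=\pi/b$. $\square$

**PROOF OF THEOREM 2.2.** (a) Suppose that the distribution passes. Setting $t=-s$ in (A.8) gives $\mathcal L(\varepsilon)+\mathcal L(-\varepsilon)=2N(0,1)$. So $\varepsilon$ has a density bounded by $2\varphi$. For $\phi\in L^1(\mathbb R)$, define

$$
\nu_\phi(dm)=\Big[E\Big\{\frac{\phi(\varepsilon)}{\varphi(\varepsilon)}\,\Big|\,M=m\Big\}-\int\phi\Big]\pi(dm),\qquad \Lambda_u(\phi)=\tilde\nu_\phi(u).
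$$

Then $\|\nu_\phi\|\le3\|\phi\|_1$ and $\Lambda_u\{\varphi(\cdot-is)\}=\chi(u,s)$. Equation (A.8) now reads

$$
\Lambda_u\{\varphi(\cdot-w)\}=-\Lambda_u\{\varphi(\cdot-iu+w)\}
$$

for imaginary $w$. Both sides are entire in $w$, so the identity also holds for real $w$.

Let $\phi(x)=\int\psi(\xi)e^{i\xi x}d\xi$, where $\psi$ is smooth with compact support in $(a,\infty)$ and $a>0$. Then $\phi$ is the convolution of $\varphi$ with a Schwartz function. Integrating the identity against that function gives $\Lambda_u(\phi)=-\Lambda_u\{\phi(iu-\cdot)\}$.

Now $\phi(iu-x)=\int\psi(\xi)e^{-\xi u}e^{-i\xi x}d\xi$. Two integrations by parts bound its $L^1$ norm by $Ae^{-au}$ for $u\ge0$. Thus

$$
|\tilde\nu_\phi(u)|\le Ae^{-au},\qquad u\ge0. \tag{A.9}
$$

Following Ingham (1934), fix $\xi_0>0$ and take

$$
\phi(x)=e^{i\xi_0x}\prod_{j\ge1}\frac{\sin(b_jx)}{b_jx},\qquad b_j=cj^{-4/3},\quad\sum_j b_j<\xi_0.
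$$

Its $\psi$ is the density of $\xi_0$ plus a sum of independent symmetric uniform variables. So $\psi$ has compact support in $(0,\infty)$ and $\psi(\xi_0)>0$. Counting the factors with $b_j|x|\ge e$ gives $|\phi(x)|\le Ae^{-2|x|^{1/2}}$. In particular $\psi$ is smooth. Every translate of $\phi$ satisfies (A.9) and a bound of the same form.

For any such translate, let $q$ be the density of the absolutely continuous part of $\nu_\phi$. Put

$$
V(m)=p(m)\,E\{e^{-|\varepsilon|^{1/2}}/\varphi(\varepsilon)\mid M=m\}.
$$

This function is integrable, because the density of $\varepsilon$ is at most $2\varphi$. Splitting according to whether $|\varepsilon|\le R$, we get, for every $R\ge0$,

$$
|q(m)|\le A\{p(m)e^{R^2/2}+e^{-\sqrt R}\,V(m)\}.
$$

Where $0<p(m)<1$, take $R=\ell(m)^{1/2}$. Then $|q|\le A(1+V)e^{-\ell^{1/4}}$, and so

$$
\ell^{1/4}\le\log^+(1/|q|)+A+V.
$$

This inequality is trivial where $p\ge1$. It also holds where $p=0$, since $q=0$ there. If $\nu_\phi\ne0$, Lemma A.2 contradicts (6). Hence $\nu_\phi=0$ for all these translates. By complex conjugation, the same holds for $\xi_0<0$.

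Write $\Lambda_u(\phi)=\int\phi\,k_u$ with $k_u\in L^\infty$. We have shown that for each $\xi_0\ne0$, $k_u$ annihilates all translates of a Schwartz function whose $\psi$ is nonzero at $\xi_0$. The distributional Fourier transform of $k_u$ is therefore supported at the origin. So $k_u$ is a bounded polynomial, that is, a constant. This constant equals $\Lambda_u(\varphi)=\chi(u,0)=0$. Thus $\chi\equiv0$.

(b) Put $\xi=\pi/(3B)$. Let $\omega$ be a nonzero real linear combination of the entire functions

$$
\cos(jz)\exp\{-4B\cosh(Bz)\},\qquad j=0,\dots,d+2.
$$

For $|y|\le\xi$ we have $\operatorname{Re}\cosh\{B(m+iy)\}\ge e^{B|m|}/4$. So $|\omega(m+iy)|\le A\exp(-Be^{B|m|})\le Ap(m)$ almost everywhere. Define

$$
\Delta(m,x)=\operatorname{Im}\Big[e^{2\xi^2+2i\xi x}\omega(m+i\xi)-e^{\xi^2/2+i\xi x}\{\omega(m+i\xi)+\omega(m)\}\Big]. \tag{A.10}
$$

Then $|\Delta|\le Ap$, and $\int\varphi(x)\Delta(m,x)dx=-\operatorname{Im}\omega(m)=0$. For small $h>0$, give $\varepsilon$ the conditional density $\varphi(x)\{1+h\Delta(M,x)/p(M)\}$ given $X$. On a Lebesgue null set carrying the singular part of $\pi$, use $\varphi(x)$ instead. The term of frequency $2\xi$ in $\Delta$ is nonzero, so this distribution is not calibrated.

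Shifting contours gives

$$
\iint e^{ium}\varphi(x-is)\operatorname{Im}\{e^{\zeta^2/2+i\zeta x}\omega(m+iy)\}\,dx\,dm=-i\tilde\omega(u)\sinh(uy-\zeta s),
$$

where $\tilde\omega(u)=\int e^{ium}\omega(m)dm$. Consequently,

$$
\chi(s+t,s)=-ih\,\tilde\omega(s+t)\{\sinh\xi(t-s)-\sinh\xi t+\sinh\xi s\}.
$$

This is antisymmetric in $(s,t)$, so (A.8) holds.

Under the model, the censored-data score is integrable with mean zero. Under the perturbed distribution its mean is therefore linear in $h\omega$. The score has $d+2$ coordinates, while $\omega$ ranges over a space of dimension $d+3$. Some nonzero $\omega$ makes the mean vanish, and then $\theta$ is fitted.

(c) Suppose that $p$ is unimodal and that the integral in (6) is finite for some $k$. Then $\ell$ is locally bounded and nondecreasing away from the mode. Integrating over the unit interval beyond $m$ gives $\ell(m)^{1/4}\le Ae^{k|m|}$, which implies (7). So either (6) or (7) holds, and parts (a) and (b) apply. $\square$

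**PROOF OF THEOREM 3.1.** Put $\tau'=H(\tau)$. The proof of Lemma 2.1 applies equally to $Y\wedge\tau$.

Suppose that there are two atoms $z_1,z_2$. Applying (2) to $I(S>s)$, $s<\tau'$, gives

$$
\sum_i\pi_{z_i}D(s|z_i)=0,\qquad \sum_i\pi_{z_i}D(s|z_i)e^{-z_is}=0.
$$

This system is nonsingular for $s>0$, so $D(s|z_i)=0$.

Suppose instead that there are at least $k\ge3$ support points. Choose $k$ disjoint compact intervals of positive mass in $(0,\infty)$, and consider the linear span of their indicators. Linearly independent members $u$ have transforms $\hat u$ that are linearly independent on every interval. This follows from analyticity and uniqueness of Laplace transforms.

Take linearly independent members $u,v$ with $\int u\,d\pi=\int v\,d\pi=0$, and let $R=u\wedge v$. For small $h>0$, the function $f_0+hR$ is positive on $(0,\tau')$ and has mass less than one there. Use it as the conditional density on $(0,\tau')$, and place the remaining mass at $\tau'+1$.

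The conditional law of $S\wedge\tau'$ is the image of the signed density $f_0+hR$ on $(0,\infty)$ under $s\mapsto s\wedge\tau'$. The antisymmetry in the proof of Lemma A.1 therefore gives (4) for the truncated times. Since $R$ does not vanish on $(0,\tau')$, the distribution is not calibrated up to $\tau$. This proves (a).

For (b), the members that belong to $\mathcal U$ form a space of dimension $k-2$. A basis gives $\binom{k-2}{2}>d$ linearly independent functions $u_i\wedge u_j$. Some nonzero combination $R$ therefore has $U(R)=0$. Use this $R$ in the construction above. When $C\le\tau$, the integrands in (3) are constant in $s>\tau'$ after averaging over $C$. Moving the mass beyond $\tau'$ thus has no effect, and the calculation in Lemma A.1 shows that $\theta$ is fitted. $\square$

**PROOF OF THEOREM 4.1.** Calibration clearly gives $\lambda_{g,2}^2=1$. Conversely, $\lambda_{g,2}^2=1$ gives (2) with $k=2$. Apply this to $c_1g_1+c_2g_2+c_3g_3$ with $c_i>0$, and extract the coefficient of $c_1c_2c_3$. We obtain

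$$
\sum_{i=1}^3E\Big[\{g_i(Y)-m_{g_i}\}\prod_{j\ne i}m_{g_j}\Big]=0. \tag{A.11}
$$

As in Lemma 2.1, this extends to indicators of half-lines and then to all bounded Borel functions.

For the Cox model, put $\Gamma(s,t)=E\{D(s|Z)e^{-Zt}\}$ and $\tau'=H(\tau)\le\infty$. Fix $b\in(0,\tau')$, and let $J(s)=\Gamma(s,b-s)$ for $0\le s\le b$. Equation (A.11) gives

$$
J(s_1)+J(s_2)+J(s_3)=0\quad\text{whenever } s_1+s_2+s_3=b. \tag{A.12}
$$

Since $J(0)=0$, it follows that $J(b-s)=-J(s)$, and then that $J(s+t)=J(s)+J(t)$. A bounded additive function on an interval is linear. Since $J(b)=-J(0)=0$, we get $J\equiv0$.

Thus for each $s<\tau'$, the Laplace transform of the measure $D(s|z)\pi(dz)$ vanishes on an interval. Hence $D(s|Z)=0$ almost surely.

For the log-normal model, take $g_j(y)=\exp(is_j\sigma^{-1}\log y)$ in (A.11). This gives (A.12) on the whole real line, with $J=\chi(b,\cdot)$ and any real $b$. Again $J(0)=0$, and $J$ is continuous. The same argument gives $\chi(b,\cdot)=0$ for $b\ne0$, and continuity covers $b=0$. $\square$
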